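# Minimax Rates for Distributional Counterfactual Analysis under Arbitrary Mixing and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the counterfactual conditional quantile function (CQF) of a treated unit from a high-dimensional panel of controls, in the $\beta$-mixing model of Masini (2023). Under weaker distributional assumptions, we construct a one-pass estimator that improves the three bounds of his main theorem. The coefficient error no longer contains the size of the largest observation in the panel. The mixing coefficients may decay arbitrarily slowly, and any number $q>2$ of moments suffices. We also prove a minimax lower bound. Under explicit growth conditions, it matches the upper bound for every mixing sequence when the data are bounded, and matches it up to the square root of the logarithm of the sparsity in general. For polynomial mixing, the minimax rate is determined up to constants at all exponents but one. Heavy tails leave the dependence on the sample size unchanged, but together with slow mixing they raise the power of the sparsity.

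## 1. Introduction

When a single unit is exposed to an intervention, its untreated outcome must be reconstructed from its peers. Masini (2023) proposes to reconstruct the whole conditional distribution of that outcome by $\ell_1$-penalized quantile regression. Suppose there are $n$ units, $T_0$ pre-intervention periods and at most $s$ non-zero coefficients. His Theorem 1 bounds the $\ell_1$ error, uniformly over the quantiles, by a multiple of $s\,r_{\mathsf M}$, where
$$
r_{\mathsf M}:=\psi^{-1}(nT_0)\sqrt{\frac{(\beta^{-1}(1/T_0)\vee1)\log n}{T_0}} .
$$
Here $\psi$ is the Orlicz function controlling the tails, and $\beta^{-1}$ is the inverse of the mixing sequence. Bounds for the CQF and for its coverage follow.

That theorem requires $\psi^{-1}(nT_0)^2s\,r_{\mathsf M}\lesssim1$. In high dimension this excludes variables with six or fewer moments, and mixing coefficients $m^{-\gamma}$ with $\gamma\le1$. It also leaves open how much of the price paid for tails and dependence is necessary.

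We replace $r_{\mathsf M}$ by $r=\sqrt{V\log(nT_0)/T_0}$, where $V$ bounds the long-run variance of covariates clipped at a level that depends on $s$, but not on $n$ or $T_0$. We then show that this rate is essentially unimprovable. For example, take $q$ moments and mixing exponent $1<\gamma<q/(q-2)$. Sample means need not be root-$T_0$ consistent in this range, yet the minimax $\ell_1$ rate is
$$
s^{\frac12+\frac{q}{2\gamma(q-2)}}\sqrt{\frac{\log n}{T_0}} .
$$

For independent data, the basic reference on uniform rates is Belloni and Chernozhukov (2011). Under $\beta$-mixing, Pouzo (2015) obtains rates in terms of an effective sample size. Belloni, Chen, Madrid Padilla and Wang (2019) treat a fixed quantile under stationarity and $\gamma>2$, and the block length enters their rate. For mean regression under mixing, see Wong, Li and Tewari (2020) and Halder and Michailidis (2022). Deb and Mukherjee (2024) bound empirical processes under non-summable mixing. Our block length and variance sum are close to theirs, and the exponent $\gamma/(1+\gamma)$ below appears in their bounds for bounded classes. The threshold $q/(q-2)$ is classical; see Doukhan, Massart and Rio (1994). To our knowledge, neither the general upper bound nor the matching lower bound given here was previously known.

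The estimator combines known devices. The update is the exponentiated gradient method of Kivinen and Warmuth (1997), analyzed through a second-order bound as in Cesa-Bianchi, Mansour and Stoltz (2007). Restarting with a decreasing penalty follows Agarwal, Negahban and Wainwright (2012). Merad and Gaïffas (2022) combine restarts with robust coordinatewise gradients. Fort, Juditsky and Liang (2026) and Shen, Zhang and Zhou (2026) study sparse stochastic approximation with dependent data. The lower bound uses the second-moment method for sparse mixtures, as in Baraud (2002), and long stretches of large values, as in the examples of Doukhan, Massart and Rio (1994). The ingredients specific to this paper are the clipping level, the use of random windows to handle non-stationarity, and the design that makes the clipping level appear in the lower bound.

Section 2 describes the model and the estimator. Section 3 states the remaining assumptions and the results, and Section 4 concludes. The proofs are in the Supplemental Material.

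## 2. Set-up, Estimator and Main Assumptions

### 2.1. Set-up

Let $Z_{it}^{(0)}$ and $Z_{it}^{(1)}$ be the potential outcomes of unit $i\le n$ in period $t\le T$, where $n\ge2$. Unit 1 is treated in the periods $t>T_0\ge2$.

**Assumption A.1** (Identification). The date $T_0$ is independent of the untreated outcomes, and $Z_{it}^{(1)}=Z_{it}^{(0)}$ for $i\ne1$.

We condition on $T_0$ throughout. Write $Y_t:=Z_{1t}^{(0)}$, $X_t:=(1,Z_{2t}^{(0)},\dots,Z_{nt}^{(0)})'$ and $Z_t:=(Y_t,X_t)$. Total variation is normalized as $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$.

**Assumption A.2** (DGP). For a given sequence $1=\beta_0\ge\beta_1\ge\dots\ge0$ and all $t,m\ge1$ with $t+m\le T$,
$$
\big\|\mathbb P_{(Z_1,\dots,Z_t,Z_{t+m},\dots,Z_T)}-\mathbb P_{(Z_1,\dots,Z_t)}\otimes\mathbb P_{(Z_{t+m},\dots,Z_T)}\big\|_{TV}\le\beta_m .
$$

Stationarity is not assumed. Let $F(\cdot|x)$ and $Q(\cdot|x)$ be the conditional distribution and quantile functions of $Y_t$ given $X_t=x$, taken to be the same for all $t$.

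**Assumption A.3** (Linear CQF). For a compact set $\mathcal T\subset(0,1)$ and all $\tau\in\mathcal T$, we have $Q(\tau|x)=x'\theta_0(\tau)$.

### 2.2. Estimator

The tuning parameters are a window length $a$, a clipping level $\Lambda$, a finite grid $\mathcal G\subset\mathcal T$, and stage parameters $(M_k,\lambda_k,\eta_k,N_k)$ for $0\le k<K$. Their values are given in Section 3.2. Let $\bar X_t$ be $X_t$ with each coordinate clipped to $[-\Lambda,\Lambda]$.

Draw $t_1,t_2,\dots$ uniformly from $\{1,\dots,T_0\}$, independently of each other and of the data. The same draws are used for every $\tau\in\mathcal G$. Define
$$
A_i:=\{t:\ 2a\le t\le T_0-2a,\ \ |t-t_l|\ge2a\text{ for all }l<i\},
$$
$$
\hat g_i(\theta):=\frac{\mathbf 1\{t_i\in A_i\}}{a}\sum_{t=t_i}^{t_i+a-1}\bar X_t\big(\mathbf 1\{Y_t\le X_t'\theta\}-\tau\big).
$$
The covariates inside the indicator are not clipped, so each summand has mean zero at $\theta_0(\tau)$.

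Fix $\tau\in\mathcal G$ and set $\theta^{(0)}=0$. Let $\mathcal U$ be the set of the $2n$ signed coordinate vectors. Stage $k$ uses the next $N_k$ indices $i$. It starts from uniform weights $p_i$ on $\mathcal U$ and iterates
$$
\theta_i=\theta^{(k)}+M_k\sum_{w\in\mathcal U}p_i(w)w,\qquad
G_i=\hat g_i(\theta_i)+\lambda_k\operatorname{sign}(\theta_i),\qquad
p_{i+1}(w)\propto p_i(w)e^{-\eta_kw'G_i}.
$$
Its output $\theta^{(k+1)}$ is the average of these $N_k$ iterates.

We set $\hat\theta(\tau):=\theta^{(K)}$ on $\mathcal G$, and extend it to $\mathcal T$ by using the nearest grid point. Finally, $\hat Q(\tau|x):=x'\hat\theta(\tau)$. With the tuning below, the cost is $O(nT_0)$ operations per grid point.

### 2.3. Overview of the Main Results

Theorem 1 bounds the coefficient error, the CQF error and the coverage error. Theorem 2 gives lower bounds for the first two that apply to all estimators. One consequence is that, for bounded $s$ and any fixed sequence $\beta_m\to0$, the estimator is consistent and its prediction intervals are asymptotically valid whenever $T_0\to\infty$ and $\log n=o(T_0)$.

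## 3. Assumptions and Results

### 3.1. Technical Assumptions

Let $H:(0,1]\to[1,\infty)$ be continuous and non-increasing, with $H(1)=1$. Suppose that, for some $q>2$ and $C_H\ge1$,
$$
H(xv)\le C_Hx^{-1/q}H(v),\qquad x,v\in(0,1]. \tag{1}
$$

**Assumption A.4** (Tails). For some $B\ge1$ and all $i,t$ and $v\in(0,1]$, we have $\mathbb P(|Z_{it}^{(0)}|>BH(v))\le v$.

The three Orlicz families in Masini (2023) correspond to $H\equiv1$, $H(v)=\log^{1/\mathfrak p}(e/v)$ and $H(v)=v^{-1/q}$. He requires $q\ge4$ in the last case.

**Assumption A.5** (Sparsity). For every $\tau\in\mathcal T$, the support $\mathcal S_\tau$ of $\theta_0(\tau)$ has at most $s$ elements, where $1\le s\le n$.

**Assumption A.6** (Conditional Distribution). There are $\underline f,\bar f>0$ such that, for all $\tau\in\mathcal T$, $z\in\mathbb R$ and $x$ in the support of any $X_t$,
$$
\underline f\,(|z|\wedge1)\le\big|F(Q(\tau|x)+z\,|\,x)-\tau\big|\le\bar f\,|z| .
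$$

This holds if the conditional density and its derivative are bounded, and the density is bounded below at the quantiles in $\mathcal T$. Note that $\underline f\le1$.

**Assumption A.7** (Compatibility). Let $\Sigma_t:=\mathbb EX_tX_t'$ and $\Sigma:=T_0^{-1}\sum_{t\le T_0}\Sigma_t$. For some $\varphi\in(0,1]$ and all $\tau\in\mathcal T$,
$$
\varphi^2\|\delta_{\mathcal S_\tau}\|_1^2\le s\,\delta'\Sigma\delta\quad\text{whenever}\quad\|\delta_{\mathcal S_\tau^c}\|_1\le3\|\delta_{\mathcal S_\tau}\|_1 .
$$

Assumptions A.2–A.7 follow from their namesakes in Masini (2023). As in his Corollary 1, we regard $B,H,\underline f,\bar f,\varphi$ and $\mathcal T$ as fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on these unless stated otherwise. In particular, they do not depend on the sequence $(\beta_m)$.

### 3.2. Main Results

Define
$$
u:=\frac{\log(nT_0)}{T_0},\qquad a:=\min\{m\ge1:\beta_m\le mu\},\qquad\chi:=au .
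$$
Let $v_*\in(0,1]$ solve $\int_0^{v_*}H^2=1/s$, and put $L:=H(v_*)$. For the three families above, $L$ is of order $1$, $\log^{1/\mathfrak p}(2s)$ and $s^{1/(q-2)}$, respectively. Set
$$
V:=\sum_{m=0}^{a-1}\int_0^{\beta_m}(H(v)\wedge L)^2\,dv,\qquad r:=\sqrt{Vu},\qquad\Delta:=sL^2\chi\log(1/\chi).
$$
We have $1\le V\lesssim a$. For a fixed sequence $\beta_m\to0$, we also have $\chi\to0$ as $u\to0$.

Let $\mathcal G$ be a maximal $r$-separated subset of $\mathcal T$, and take
$$
\Lambda=C_1L,\qquad M_k=2^{-k}C_0\sqrt s,\qquad K=\min\{k\ge0:M_k\le C_3sr\},
$$
$$
\lambda_k=\frac{\underline f\varphi^2M_k}{512\,s(1+\Lambda M_k)},\qquad
\eta_k=\frac{c_2}{L+M_k+V/(a\lambda_k)},\qquad
N_k=\Big\lceil\frac{128\log(nT_0)}{\eta_k\lambda_k}\Big\rceil .
$$

**Theorem 1.** *There are constants $C_0,C_1,C_3,C\ge1$ and $c_2,c\in(0,1)$ with the following property. Suppose that Assumptions A.2–A.7 hold and*
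$$
s^2L^2\{\chi+r^2\log(2s)\}\le c. \tag{2}
$$
*Then, for all $\vartheta,b\ge1$ and $T_0<t\le T$,*
$$
\mathbb P\Big(\sup_{\tau\in\mathcal T}\|\hat\theta(\tau)-\theta_0(\tau)\|_1>C\vartheta sr\Big)\lesssim\frac1\vartheta+\Delta, \tag{3}
$$
$$
\mathbb P\Big(\sup_{\tau\in\mathcal T}|\hat Q(\tau|X_t)-Q(\tau|X_t)|>Cb\vartheta sr\,H(r\vee n^{-1})\Big)\lesssim\frac1\vartheta+\frac1b+\Delta, \tag{4}
$$
$$
\sup_{\tau\in\mathcal T}\mathbb P\Big(\mathbf 1\{Y_t\le\hat Q(\tau|X_t)\}\ne\mathbf 1\{Y_t\le Q(\tau|X_t)\}\Big)\lesssim sr+\Delta. \tag{5}
$$
*For a single $\tau$, inequality (4) holds without the factor $H(r\vee n^{-1})$. Moreover, $\Delta\lesssim\chi^{d_0}\log(1/\chi)$, where $d_0:=(q-2)/(2q-2)$.*

The running maximum of $\tau\mapsto\hat Q(\tau|x)$ is monotone and has no larger uniform error, so it also satisfies (4).

To compare with Theorem 1 of Masini (2023), suppose that its hypotheses and (2) hold, and that $\log T_0\lesssim\log n$. Then $a\le\beta^{-1}(1/T_0)\vee1$ and $L\lesssim\psi^{-1}(nT_0)$.

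First, $r\lesssim r_{\mathsf M}/\psi^{-1}(nT_0)$, so the tail factor is removed. If $\sum_m\int_0^{\beta_m}H^2$ is bounded, the mixing factor is removed as well.

Second, the additional factor $\psi^{-1}(n)$ in his CQF bound becomes $\psi^{-1}(n\wedge r^{-1})$, and it disappears at a single quantile.

Third, by the arithmetic–geometric mean inequality, the infimum in his coverage bound is at least of order $\{s\,r_{\mathsf M}\psi^{-1}(n)\}^{1/4}$. Inequality (5) bounds the same coverage error by $sr+\Delta\lesssim sL\sqrt\chi\lesssim s\,r_{\mathsf M}$.

The left side of (2) is at most of order $(s\,r_{\mathsf M})^2\log(2s)$. His growth condition therefore implies (2) in large samples when the tails are sub-Gaussian or heavier. For lighter tails, (2) can be more demanding by a factor $\log(2s)$. For bounded independent data his $\ell_1$ rate is already optimal, and (3) does not improve it.

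The change of estimator cannot be avoided. Take independent periods, let the controls be independent random signs, and in each period multiply one uniformly chosen coordinate $j\ge3$ by $n^{1/q}$. Let $Y_t$ equal $X_{t2}$ plus independent bounded noise satisfying A.6. Then the $q$-th moments are bounded and $\Sigma\succeq I$. If $n=T_0^{2q}$, the enlarged coordinates are distinct with probability tending to one. Their columns form a diagonally dominant matrix, so some vector with $\ell_1$ norm $O(T_0n^{-1/q})=o(1)$ fits the sample exactly. For every common penalty $\lambda>0$, the $\ell_1$-penalized quantile regression estimator has norm no larger than this. It is therefore inconsistent, whereas Theorem 1 applies.

The next statement follows by applying (5) at two levels.

**Corollary 1.** *Suppose that A.1 and the conditions of Theorem 1 hold, and that $\alpha\in(0,1)$ satisfies $\alpha/2,1-\alpha/2\in\mathcal T$. For $t>T_0$, the interval*
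$$
\big[Z_{1t}^{(1)}-\hat Q(1-\alpha/2|X_t),\ Z_{1t}^{(1)}-\hat Q(\alpha/2|X_t)\big)
$$
*contains the treatment effect $Z_{1t}^{(1)}-Z_{1t}^{(0)}$ with probability $1-\alpha+O(sr+\Delta)$.*

For the lower bound, let $\mathcal P$ be the class of laws satisfying A.2–A.7, and put
$$
\underline V:=1+L^2\sum_{m=0}^{a-1}(\beta_m\wedge v_*).
$$

**Theorem 2.** *Fix $H$, $\mathcal T$ and $d>0$. There are constants $B,\underline f,\bar f,\varphi,c_*>0$, depending only on these, with the following property. Let $(\beta_m)$ be arbitrary, let $s\ge2$ and $n\ge s^3\vee T_0^d$, and suppose that (2) holds. Then, for every $\tau\in\mathcal T$ and $T_0<t\le T$,*
$$
\inf_{\tilde\theta}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\|\tilde\theta-\theta_0(\tau)\|_1\ge c_*s\sqrt{\underline Vu}\Big)\ge\frac14,\qquad
\inf_{\tilde Q}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big(|\tilde Q-Q(\tau|X_t)|\ge c_*s\sqrt{\underline Vu}\Big)\ge\frac14 .
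$$
*The infima are over all, possibly randomized, estimators. If also $s^3L^2\chi\le1$, both bounds hold with $V/\log(2L)$ in place of $\underline V$.*

Under the last condition, the rate $sr$ is thus optimal up to the factor $\sqrt{\log(2L)}$, for every mixing sequence. This factor is a constant for bounded data.

The processes in the proof are strictly stationary before the intervention, and the eigenvalues of their $\Sigma$ are bounded above and below. They also satisfy the stronger Assumptions A.2–A.7 of Masini (2023). The CQF lower bound uses a change in the law of $X_t$ after $T_0$, which both sets of assumptions permit.

**Corollary 2.** *Let $\beta_m=(1+m)^{-\gamma}$ with $\gamma>0$. Put $\gamma_*=q/(q-2)$ if $H(v)=v^{-1/q}$, and $\gamma_*=1$ for the other two families. Suppose that $s\ge2$, $n\ge s^3\vee T_0^d$ and (2) holds. Over the class of Theorem 2, the minimax rate in probability for the uniform $\ell_1$ error, and for the CQF at a given quantile, is as follows, up to constants that may depend on $\gamma$ and $d$.*

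| Mixing exponent | Minimax rate |
|---|---|
| $\gamma>\gamma_*$ | $s\sqrt u$ |
| $1<\gamma<\gamma_*$ | $s^{(1+\gamma_*/\gamma)/2}\sqrt u$ |
| $\gamma=1$ | $sL\sqrt{u\log(1/u)}$ |
| $0<\gamma<1$ | $sL\,u^{\gamma/(1+\gamma)}$ |

*If $\gamma=\gamma_*>1$, the rate lies between $s\sqrt u$ and $s\sqrt{u\log(2s)}$.*

## 4. Conclusion

We have determined how serial dependence and heavy tails jointly limit the estimation of a sparse counterfactual quantile function. The mixing sequence governs the dependence on the sample size. The tails matter only through the sparsity, and only when mixing is slow relative to the number of moments.

Several points remain open. The tuning uses upper bounds on the sparsity, the tails and the mixing coefficients, as well as the model constants. We have not closed the logarithmic gap at $\gamma=\gamma_*>1$. We also make no optimality claim for condition (2), for the tail factor in (4), or for the coverage bound.

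# Supplemental Material

## Appendix A. Proofs

For random vectors $\xi,\zeta$, write $\beta(\xi,\zeta):=\|\mathbb P_{(\xi,\zeta)}-\mathbb P_\xi\otimes\mathbb P_\zeta\|_{TV}$. We use two published results on mixing.

*Coupling* (Berbee, 1979). Let $U$ be uniform and independent of $(\xi,\zeta)$. There is a measurable function $\zeta^*$ of $(\xi,\zeta,U)$ that has the law of $\zeta$, is independent of $\xi$, and satisfies $\mathbb P(\zeta^*\ne\zeta)=\beta(\xi,\zeta)$.

*Covariance inequality* (Rio, 1993). Let $\xi,\zeta$ be real, and let $Q_\xi,Q_\zeta$ be the upper quantile functions of $|\xi|,|\zeta|$. Then $|\operatorname{Cov}(\xi,\zeta)|\le2\int_0^{\beta(\xi,\zeta)}Q_\xi Q_\zeta$. Rio's upper limit of integration is twice the strong mixing coefficient, which is at most $\beta(\xi,\zeta)$.

### A.1. Proof of Theorem 1

The argument rests on Lemma 4, which shows that each stage halves the error bound unless too many of its windows fail to couple. Lemmas 1–4 are proved after the main argument. The constants are chosen in the order $C_0,C_1,c_2,C_3,c$.

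*Step 1: the number of windows.* Since $1/\lambda_k\asymp s(L+1/M_k)$,
$$
\frac{aN_k}{T_0}\lesssim\chi s(L+M_k)(L+1/M_k)+r^2s^2(L+1/M_k)^2 .
$$
By Lemma 1(i), there are $O(\log(2s))$ stages with $M_k>1/L$. Their total contribution is at most a constant times
$$
\chi sL^2\log(2s)+\chi s^{3/2}L+s^2L^2r^2\log(2s)\lesssim c .
$$
Each remaining stage contributes at most a constant times $\chi sL/M_k+(sr/M_k)^2$. We have $L\chi\le2r$ by Lemma 1(iii), and $M_k>C_3sr$ for $k<K$. These terms therefore sum to $O(1/C_3)$. Taking $C_3$ large and $c$ small gives
$$
\sum_{k<K}N_k\le T_0/(8a). \tag{S1}
$$

*Step 2: the coefficients.* Let $\Phi_k$ be the fraction of indices in stage $k$ at which the coupling of Lemma 3(ii) fails. Call the stage *bad* if $\Phi_k>\lambda_k/(192\Lambda)$. This event does not depend on $\tau$. Markov's inequality and $\beta_a\le\chi$ give
$$
\mathbb P(\text{stage }k\text{ is bad})\le576\Lambda\beta_a/\lambda_k\lesssim\chi sL(L+1/M_k). \tag{S2}
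$$

Let $k^*$ be the first bad stage, with $k^*=K$ if there is none. By Lemma 1(iv), Lemma 4 and induction, with probability at least $1-2/T_0$ we have $\|\theta^{(k^*)}-\theta_0(\tau)\|_1\le M_{k^*}$ for all $\tau\in\mathcal G$. Every stage $k$ moves the estimate by at most $M_k$. Hence, on this event,
$$
R:=\max_{\tau\in\mathcal G}\|\hat\theta(\tau)-\theta_0(\tau)\|_1\le3M_{k^*}.
$$
Sum (S2) over the stages with $M_k>C_3\vartheta sr$, separating those with $M_k>1/L$. This gives
$$
\mathbb P(R>3C_3\vartheta sr)\lesssim\frac1{T_0}+\chi sL^2\log(2s)+\frac{L\chi}{\vartheta r}\lesssim\Delta+\frac1\vartheta , \tag{S3}
$$
where we used $1/T_0\le\chi$ and $2s\le1/\chi$. By Lemma 1(iv), passing from $\mathcal G$ to $\mathcal T$ adds $O(\sqrt s\,r)$ to the error. This proves (3).

Since $r\ge\chi/2$, we have $K\lesssim\log(1/\chi)$. Also $(M_k\wedge1)(L+1/M_k)\le2L$. Therefore (S2) yields
$$
\mathbb E(R\wedge1)\lesssim T_0^{-1}+M_K+K\chi sL^2\lesssim sr+\Delta. \tag{S4}
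$$

*Step 3: the post-intervention period.* The estimator uses no observation after $T_0-a$. At a cost of $\beta_a\lesssim\Delta$ in each probability, we may therefore take $Z_t$ to be independent of $\hat\theta$.

For a fixed vector $\delta$ with $\|\delta\|_1\le1$, Jensen's inequality and Lemma 1(i) give
$$
\mathbb E\big(|X_t'\delta|-BH(v)\big)_+\le\max_j\mathbb E\big(|X_{tj}|-BH(v)\big)_+\le B\int_0^vH\lesssim vH(v).
$$
Thus the maximum of $|X_t'\delta|$ over at most $2/v$ such vectors has mean $O(H(v))$. Apply this with $v=r$ to the grid errors divided by $R$, noting that $|\mathcal G|\le2/r$. Apply it also with $v=1/n$ to the coordinate vectors. Together with Lemma 1(iv), we obtain
$$
\mathbb E\Big[\sup_{\tau\in\mathcal T}|\hat Q(\tau|X_t)-Q(\tau|X_t)|\ \Big|\ \hat\theta\Big]\lesssim(R+r)H(r\vee n^{-1}).
$$
For a single $\tau$, the choice $v=1$ gives the bound $O(R+r)$. Markov's inequality and (S3) now prove both versions of (4).

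Given $(X_t,\hat\theta)$, the two indicators in (5) differ with probability
$$
|F(\hat Q(\tau|X_t)|X_t)-\tau|\le1\wedge\bar f\,|\hat Q(\tau|X_t)-Q(\tau|X_t)| .
$$
Its expectation is $O(\mathbb E(R\wedge1)+r)$, so (S4) proves (5). The bound on $\Delta$ follows from Lemma 1(iii). $\square$

**Lemma 1 (Preliminary Bounds).** *Under the conditions of Theorem 1, with $c$ small enough:*

*(i) $vH(v)^2\le\int_0^vH^2\lesssim vH(v)^2\lesssim1$ and $\int_0^vH\lesssim vH(v)$. Also $v_*L^2\asymp1/s$ and $L\lesssim s^{1/(q-2)}$.*

*(ii) For each $\varepsilon>0$, there is $C_1\ge B$ such that $\mathbb E[X_{tj}^2\mathbf 1\{|X_{tj}|>C_1L\}]\le\varepsilon/s$ for all $t,j$.*

*(iii) $\chi\le v_*$, $\ \beta_{a-1}\ge\chi/2$, $\ L\chi\le2r$ and $\ sL^2\chi\lesssim\chi^{d_0}$.*

*(iv) $\|\theta_0(\tau)\|_1\le C_0\sqrt s$ for a suitable $C_0$. If $\tau,\tilde\tau\in\mathcal T$ and $|\tau-\tilde\tau|\le r$, then $|Q(\tau|x)-Q(\tilde\tau|x)|\le r/\underline f$ and $\|\theta_0(\tau)-\theta_0(\tilde\tau)\|_1\lesssim\sqrt s\,r$.*

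*Proof.* (i) The integral bounds follow from monotonicity and from integrating (1) over $x$. They give $v_*L^2\asymp1/s$. Then $L\le C_Hv_*^{-1/q}\lesssim(sL^2)^{1/q}$, which gives the last claim.

(ii) If $C_1\ge BC_Hx^{-1/q}$, then $C_1L\ge BH(xv_*)$. The expectation is then at most $B^2\int_0^{xv_*}H^2\le B^2C_H^2x^{1-2/q}/s$. Take $x$ small.

(iii) By (2) and (i), $\chi\le c/(sL)^2\le v_*$. If $a\ge2$, minimality gives $\beta_{a-1}>(a-1)u\ge\chi/2$. If $a=1$, use $\beta_0=1$. Hence $V\ge aL^2(\beta_{a-1}\wedge v_*)\ge aL^2\chi/2$, that is, $r^2\ge L^2\chi^2/2$. Finally, (i) gives $s\gtrsim(s^2L^2)^{d_0}$. Thus $sL^2\lesssim(s^2L^2)^{1-d_0}\le\chi^{d_0-1}$.

(iv) By the definition of a quantile, $\{\tau\wedge(1-\tau)\}Q(\tau|x)^2\le\mathbb E(Y_t^2|X_t=x)$. Hence $\theta_0(\tau)'\Sigma\theta_0(\tau)\lesssim1$, and A.7 gives the first claim.

Next, put $\delta=\theta_0(\tilde\tau)-\theta_0(\tau)$. By A.6, $\underline f(|x'\delta|\wedge1)\le r$. Since $r<\underline f$ by (2), this gives $|x'\delta|\le r/\underline f$. One of $\mathcal S_\tau$ and $\mathcal S_{\tilde\tau}$ carries at least half of $\|\delta\|_1$. Applying A.7 to that set gives $\|\delta\|_1\le2\sqrt s\,r/(\varphi\underline f)$. $\square$

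For fixed $\tau$, write $\delta=\theta-\theta_0(\tau)$ and define
$$
g_t(\theta):=\mathbb E\big[\bar X_t\{F(X_t'\theta|X_t)-\tau\}\big],\qquad
D_t(\theta):=\mathbb E\big[X_t'\delta\,\{F(X_t'\theta|X_t)-\tau\}\big]\ge0 .
$$

**Lemma 2 (Curvature after Clipping).** *Let $\varepsilon$ and $C_1$ be as in Lemma 1(ii), and suppose $\|\delta\|_1\le2M$. Put $\mu=1/(1+\Lambda M)$ and $\rho=\varepsilon\mu M^2/s$. Then, with $C$ independent of $\varepsilon$ and $C_1$,*
$$
g_t(\theta)'\delta\ge\tfrac12D_t(\theta)-C\rho,\qquad
D_t(\theta)\ge\tfrac14\underline f\mu\,\delta'\Sigma_t\delta-4\rho,\qquad
\|g_t(\theta)\|_\infty^2\le CD_t(\theta).
$$

*Proof.* Put $z=X_t'\delta$, $\tilde z=(X_t-\bar X_t)'\delta$ and $h=F(X_t'\theta|X_t)-\tau$. By A.6,
$$
|h|\le1,\qquad h^2\le\bar fzh,\qquad zh\ge\underline f(z^2\wedge|z|).
$$
By Minkowski's inequality and Lemma 1(ii),
$$
\mathbb E\tilde z^2\le4\varepsilon M^2/s,\qquad\mathbb E|\tilde z|\le2\varepsilon M/(s\Lambda).
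$$

We have $g_t'\delta=D_t-\mathbb E\tilde zh$. If $\Lambda M\le1$, then $\mu\ge1/2$, and $|\tilde zh|\le\bar f\tilde z^2/2+zh/2$ gives the first claim. If $\Lambda M>1$, then $\mu\ge1/(2\Lambda M)$, and $|\mathbb E\tilde zh|\le\mathbb E|\tilde z|\le4\rho$ gives it again.

For the second claim, it suffices to show that $z^2\wedge|z|\ge\mu(z^2/4-\tilde z^2)$. If $|z|\le4\Lambda M$, the left side is at least $\mu z^2/4$. Otherwise $|z-\tilde z|\le2\Lambda M<|z|/2$, so the right side is negative.

The third claim follows from $g_{tj}^2\le\mathbb EX_{tj}^2\,\mathbb Eh^2\lesssim D_t$. $\square$

For any sequence $(y_t)$, write
$$
\mathbb A_i\,y_t:=\frac1{aT_0}\sum_{t\in A_i}\sum_{m=0}^{a-1}y_{t+m}.
$$
The weights in this average sum to at most one. Let $\mathcal Z_i:=(Z_{t_i},\dots,Z_{t_i+a-1})$ if $t_i\in A_i$, and let $\mathcal Z_i$ be a constant otherwise.

**Lemma 3 (Random Windows).**

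*(i) With probability at least $1-1/T_0$, for all $i\le T_0/(8a)$ and all $\delta$,*
$$
\delta'(\mathbb A_i\Sigma_t)\delta\ge\tfrac12\delta'\Sigma\delta-C\sqrt\chi\,\|\delta\|_1^2 .
$$

*(ii) There are vectors $\mathcal Z_i^*$ with $\mathbb P(\mathcal Z_i^*\ne\mathcal Z_i)\le3\beta_a$, and a filtration $(\mathcal F_i)$ to which $(t_i,\mathcal Z_i,\mathcal Z_i^*)$ is adapted, with the following properties. The draw $t_i$ is independent of $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$ and $t_i=t\in A_i$, the vector $\mathcal Z_i^*$ has the unconditional law of $(Z_t,\dots,Z_{t+a-1})$.*

*(iii) Let $\hat g_i^*$ be $\hat g_i$ computed from $\mathcal Z_i^*$, and write $\mathbb E_i=\mathbb E(\cdot|\mathcal F_{i-1})$. For $\mathcal F_{i-1}$-measurable $\theta$,*
$$
\mathbb E_i\hat g_i^*(\theta)=\mathbb A_ig_t(\theta),\qquad
\max_j\mathbb E_i\hat g_{ij}^*(\theta)^2\le4C_1^2V/a+C\,\mathbb A_iD_t(\theta).
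$$

*Proof.* (i) Each $t\in[2a,T_0-2a]$ belongs to $A_i$ with probability $\omega_i=\{1-(4a-1)/T_0\}^{i-1}\ge1/2$. The entries of $\Sigma_t$ are bounded. Hence $\mathbb E\,\mathbb A_i\Sigma_t$ differs entrywise from $\omega_i\Sigma$ by $O(a/T_0)$.

Changing one draw changes at most $8a$ elements of $A_i$, and so changes each entry by $O(a/T_0)$. There are at most $T_0/(8a)$ draws. By the bounded differences inequality, an entry deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2T_0/(Ca)\}$. Take $x$ to be a large multiple of $\sqrt\chi$, and apply a union bound over the entries and over $i$.

(ii) Condition on $t_1,\dots,t_i$, and suppose $t_i\in A_i$. The earlier windows form a vector $\mathcal Z^-$ to the left of $\mathcal Z_i$ and a vector $\mathcal Z^+$ to its right, both at distance at least $a$. By A.2, the joint law of the three vectors is within $2\beta_a$ of the product of their marginals. The law of $(\mathcal Z^-,\mathcal Z^+)$ is within $\beta_a$ of the product of its marginals. Therefore $\beta((\mathcal Z^-,\mathcal Z^+),\mathcal Z_i)\le3\beta_a$.

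Apply Berbee's lemma with a new uniform variable $U_i$. If $t_i\notin A_i$, put $\mathcal Z_i^*=\mathcal Z_i$. Set $\mathcal F_i=\sigma(t_l,\mathcal Z_l,U_l:l\le i)$. The earlier $U_l$ are independent of the data, the draws and $U_i$, so the stated conditional law holds.

(iii) The formula for the mean follows from (ii). For fixed $\theta$, the $j$-th coordinate of each summand of $\hat g_i^*$ has upper quantile function at most $BH\wedge\Lambda\le C_1(H\wedge L)$. By Rio's inequality, the average over a given window has variance at most $4C_1^2V/a$. By Jensen's inequality and the third bound of Lemma 2, its squared mean is at most $Ca^{-1}\sum_{m<a}D_{t+m}(\theta)$. Now average over $t_i$. $\square$

**Lemma 4 (One Stage).** *For $C_1$ large enough, and then $c_2$ and $c$ small enough, the following holds under (S1) with probability at least $1-2/T_0$. For every $\tau\in\mathcal G$ and every stage $k$ that is not bad,*
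$$
\|\theta^{(k)}-\theta_0(\tau)\|_1\le M_k\quad\Longrightarrow\quad\|\theta^{(k+1)}-\theta_0(\tau)\|_1\le M_k/2 .
$$

*Proof.* Fix $\tau$ and $k$, and drop them from the notation. Sums run over the indices of the stage. We work on the event $\|\theta^{(k)}-\theta_0\|_1\le M$, which is determined before the stage begins. Then $\delta_i:=\theta_i-\theta_0$ satisfies $\|\delta_i\|_1\le2M$. Take $c_2\le1/(4C_1)$. Since $\lambda\le1\le\Lambda$, we have $\eta\Lambda\le1/4$ and $\eta\|G_i\|_\infty\le1$.

*Deterministic part.* The inequality $e^{-x}\le1-x+x^2$ holds for $|x|\le1$. For each $w_0\in\mathcal U$, it gives
$$
\frac{e^{-\eta\sum_iw_0'G_i}}{2n}\le\prod_i\sum_wp_i(w)e^{-\eta w'G_i}
\le\exp\Big(\sum_i\sum_wp_i(w)\{-\eta w'G_i+\eta^2(w'G_i)^2\}\Big).
$$
The vector $(\theta_0-\theta^{(k)})/M$ lies in the convex hull of $\mathcal U$. Taking logarithms, we obtain
$$
\sum_iG_i'\delta_i\le\frac{M\log(2n)}\eta+\eta M\sum_i\sum_wp_i(w)(w'G_i)^2 .
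$$
Define
$$
\xi_i:=\hat g_i(\theta_i)'\delta_i-2\eta M\sum_wp_i(w)\{w'\hat g_i(\theta_i)\}^2 .
$$
Since $\operatorname{sign}(\theta_i)'\delta_i\ge\|\theta_i\|_1-\|\theta_0\|_1$ and $\eta\lambda\le c_2$, it follows that
$$
\frac1N\sum_i\big\{\xi_i+\lambda(\|\theta_i\|_1-\|\theta_0\|_1)\big\}\le\frac{M\log(2n)}{\eta N}+2c_2\lambda M. \tag{S5}
$$

*Stochastic part.* Let $\xi_i^*$ be $\xi_i$ with $\hat g_i$ replaced by $\hat g_i^*$. The quantities $\theta_i$ and $p_i$ are left unchanged, and both are $\mathcal F_{i-1}$-measurable. We have $|\xi_i|,|\xi_i^*|\le3M\Lambda$. Hence, in a stage that is not bad,
$$
\frac1N\sum_i|\xi_i-\xi_i^*|\le6M\Lambda\Phi_k\le\lambda M/32. \tag{S6}
$$

Put $\bar D_i=\mathbb A_iD_t(\theta_i)$, and let $\sigma_i^2=4C_1^2V/a+C\bar D_i$ be the bound in Lemma 3(iii). Lemmas 2 and 3, Minkowski's inequality and $\eta\Lambda\le1/4$ give
$$
\mathbb E_i\xi_i^*\ge\tfrac12\bar D_i-C\rho-2\eta M\sigma_i^2,\qquad\mathbb E_i\xi_i^{*2}\le9M^2\sigma_i^2 .
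$$
Let $\zeta=\eta/M$, so that $|\zeta\xi_i^*|\le1$. Then the products of the factors $\exp\{-\zeta(\xi_i^*-\mathbb E_i\xi_i^*)-\zeta^2\mathbb E_i\xi_i^{*2}\}$ form a supermartingale. By Markov's inequality, outside an event of probability $(nT_0)^{-3}$,
$$
\frac1N\sum_i\xi_i^*\ge\frac1N\sum_i\big(\tfrac12\bar D_i-11\eta M\sigma_i^2\big)-C\rho-\frac{3M\log(nT_0)}{\eta N}. \tag{S7}
$$
Both $|\mathcal G|$ and $K$ are at most $T_0$. So (S7) holds for all $(\tau,k)$, together with Lemma 3(i), with probability at least $1-2/T_0$.

The choice of $\eta$ gives $\eta M\le c_2$ and $\eta V/a\le c_2\lambda$. For small $c_2$, therefore,
$$
11\eta M\sigma_i^2\le\tfrac14\bar D_i+44C_1^2c_2\lambda M .
$$
By Lemmas 2 and 3(i),
$$
\tfrac14\bar D_i\ge\tfrac1{32}\underline f\mu\,\delta_i'\Sigma\delta_i-\rho-C\sqrt\chi\,\mu M^2 .
$$
Also $\mu M^2/s\asymp\lambda M$ and $4M\log(nT_0)/(\eta N)\le\lambda M/32$.

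Let $\bar\delta=\theta^{(k+1)}-\theta_0$ and $\mathcal S=\mathcal S_\tau$. Combining (S5)–(S7) and using convexity, we obtain
$$
\frac{\underline f\mu}{32}\bar\delta'\Sigma\bar\delta+\lambda\big(\|\bar\delta_{\mathcal S^c}\|_1-\|\bar\delta_{\mathcal S}\|_1\big)
\le\Big\{\frac1{16}+C\varepsilon+46C_1^2c_2+Cs\sqrt\chi\Big\}\lambda M\le\frac{\lambda M}8. \tag{S8}
$$
Here $C$ does not depend on $\varepsilon$ or $C_1$. For the last inequality, choose $\varepsilon$ first, which fixes $C_1$. Then choose $c_2$, and finally $c$, using $s\sqrt\chi\le\sqrt c$.

*Conclusion.* Suppose that $x:=\|\bar\delta_{\mathcal S}\|_1>M/8$. Then (S8) gives $\|\bar\delta_{\mathcal S^c}\|_1\le2x$, so A.7 applies. It yields $\underline f\mu\varphi^2x^2/(32s)<2\lambda x$. By the definition of $\lambda$, this says that $x<M/8$, a contradiction. Hence $x\le M/8$, and (S8) gives $\|\bar\delta\|_1\le2x+M/8\le M/2$. $\square$

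### A.2. Proof of Theorem 2

For $\pi\in[v_*,1]$ and $1\le m_0\le a$, put
$$
W(\pi,m_0):=\sum_{m=0}^{m_0-1}(\beta_m\wedge\pi).
$$
Lemma 5 below gives both lower bounds at the rate $sH(\pi)\sqrt{uW(\pi,m_0)}$ whenever
$$
\{s\pi H(\pi)^2\}^2m_0^2\,u\lesssim W(\pi,m_0). \tag{S9}
$$

For $(\pi,m_0)=(1,1)$, condition (S9) reads $s^2u\lesssim1$, which follows from (2). For $(\pi,m_0)=(v_*,a)$, Lemma 1 gives $sv_*L^2\le1$ and $W\ge a\chi/2=a^2u/2$, so (S9) holds again. These two choices prove the bounds with $\underline V$.

Now suppose that $s^3L^2\chi\le1$. Let $m_1$ be the number of indices $0\le m<a$ with $\beta_m\ge v_*$. For every $\pi\ge v_*$, the pair $(\pi,m_1)$ satisfies (S9), because
$$
\{s\pi H(\pi)^2\}^2m_1^2u\lesssim s^2\chi m_1\lesssim v_*m_1\le W(\pi,m_1).
$$
Moreover,
$$
H(\pi)^2W(\pi,a)\le H(\pi)^2W(\pi,m_1)+L^2W(v_*,a).
$$
So the lower bounds hold with $H(\pi)^2W(\pi,a)$ in place of $\underline V$, for every $\pi\in[v_*,1]$.

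For integers $0\le i\le\log_2L$, let $v_i:=\max\{v:H(v)\ge2^i\}\ge v_*$. Then $(H(v)\wedge L)^2\le4\sum_iH(v_i)^2\mathbf 1\{v\le v_i\}$. Integrating and summing over $m$ gives $V\le4\sum_iH(v_i)^2W(v_i,a)$. One of these terms is at least a constant times $V/\log(2L)$. $\square$

**Lemma 5 (Rare Persistent Episodes).** *Under the conditions of the first part of Theorem 2, let $A=H(\pi)$ and $W=W(\pi,m_0)$. For a small constant $c_4>0$, put*
$$
\epsilon:=c_4\min\Big\{sA\sqrt{uW},\ \frac W{m_0\pi A}\Big\}.
$$
*Every estimator of $\theta_0(\tau)$ has $\ell_1$ error at least $\epsilon/2$, with probability at least $1/4$, under some law in $\mathcal P$. The same holds for the absolute error of every estimator of $Q(\tau|X_t)$.*

*Proof.* *Step 1: covariates and coefficients.* By Lemma 1(i), $1/s\lesssim\pi A^2\lesssim1$. Set
$$
g=(s-1)\wedge\Big\lceil\frac1{\pi A^2}\Big\rceil,\qquad k=\Big\lfloor\frac{s-1}g\Big\rfloor,\qquad J=\Big\lfloor\frac{n-1}{s-1}\Big\rfloor .
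$$
Then $g\pi A^2\asymp1$, $k\gtrsim s\pi A^2$ and $k/J\le2s^2/n\le2n^{-1/3}$.

Among the controls, form $k$ sectors, each made of $J$ groups of $g$ coordinates, with all groups disjoint. We use two laws for $X$.

- Under the *quiet* law, the grouped coordinates are independent random signs minus their group averages.
- Under the *turbulent* law, all coordinates in a group equal $A$ times a common random sign, independently across groups.

Under both laws, the first coordinate is one and the ungrouped controls are independent signs.

The null coefficient vector is $\theta=0$. An alternative selects one group in each sector and puts the value $\epsilon/(kg)$ on each selected coordinate. Thus $\|\theta\|_1=\epsilon$. We have $X'\theta=0$ under the quiet law and $|X'\theta|\le A\epsilon$ under the turbulent law.

*Step 2: the outcome.* Choose $\kappa>0$ with $\mathcal T\subset[3\kappa,1-3\kappa]$. Let $F_0$ be the smooth distribution function of a compactly supported law, with $F_0(y)=y$ on $[\kappa,1-\kappa]$. Let $\phi$ be smooth, equal to one on $[2\kappa,1-2\kappa]$, and zero outside $[\kappa,1-\kappa]$.

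For $|z|\le z_0:=\kappa\wedge(2\|\dot\phi\|_\infty)^{-1}$, define $F_z:=F_0-z\phi$. This is a distribution function with density $1-z\dot\phi$ relative to $F_0$. Its $\tau$-quantile is $\tau+z$ for $\tau\in\mathcal T$, and its Lebesgue density there is one. That density and its derivative are bounded uniformly in $z$.

*Step 3: the process.* Put $\tilde\beta_m=(\beta_m\wedge\pi)\mathbf 1\{m<m_0\}$. For $1\le\ell\le m_0$, let
$$
\pi_\ell=\tfrac14(\tilde\beta_{\ell-1}-\tilde\beta_\ell),\qquad h_\ell=\ell\pi/W .
$$
Summation by parts gives $\sum_\ell\ell\pi_\ell=W/4$. Hence
$$
\sum_\ell\pi_\ell=\sum_\ell\pi_\ell h_\ell=\frac\pi4,\qquad\sum_\ell\frac{\pi_\ell h_\ell^2}\ell=\frac{\pi^2}{4W}. \tag{S10}
$$

For each integer $t$ and each $\ell$, independently generate a Poisson number, with mean $\pi_\ell/\ell$, of *episodes* occupying $\{t,\dots,t+\ell-1\}$. Each episode carries an independent mark $(X,Y)$, where $X$ is turbulent and $Y|X\sim F_{h_\ell X'\theta}$. This is well defined when $c_4\le z_0$, since $h_\ell A\epsilon\le c_4$. Because $W\le m_0\pi$, we also have $A\epsilon\le z_0$.

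If a period $t\le T_0$ is covered by exactly one episode, let $(X_t,Y_t)$ be the mark of that episode. Otherwise, draw a fresh quiet $X_t$ and an independent $Y_t\sim F_0$. For $t>T_0$, let $X_t=(1,\dots,1)'$ and draw $Y_t\sim F_{X_t'\theta}$ independently. Set the treated outcomes to zero, so that the observed post-intervention data carry no information.

*Step 4: the assumptions.* A period is covered by exactly one episode, of length $\ell$, with probability $\pi_\ell e^{-\pi/4}$. The law of the covariate mark does not depend on $\ell$, and $F_z$ is affine in $z$. So (S10) shows that $Y_t|X_t\sim F_{X_t'\theta}$ in turbulent periods. The same is true in quiet periods, where $X_t'\theta=0$. Therefore $Q(\tau|x)=\tau+x'\theta$, and A.3, A.5 and A.6 hold.

A period is turbulent with probability $p=(\pi/4)e^{-\pi/4}$. The covariates are bounded by $2$ in quiet periods and by $H(\pi)$ in turbulent ones, and $Y_t$ is bounded. This gives A.4. For the three Orlicz families it also gives a bounded Orlicz norm, since $H(\pi)\asymp\psi^{-1}(1/\pi)$.

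The matrix $\Sigma$ is block diagonal, and the block of each group is
$$
(1-p)(I-\mathbf 1\mathbf 1'/g)+pA^2\mathbf 1\mathbf 1' .
$$
Every eigenvalue of $\Sigma$ thus equals $1$, $1-p$ or $pA^2g\asymp1$. This gives A.7.

For A.2, the expected number of episodes covering both $t$ and $t+m$ is at most $\sum_{\ell>m}\pi_\ell\le\beta_m/4$. Deleting these episodes makes the observations up to $t$ independent of those from $t+m$ onward. The deletion changes the joint law, and each of its two marginals, by at most $\beta_m/4$ in total variation. The mixing coefficient is therefore at most $3\beta_m/4$.

*Step 5: testing.* Reveal all quiet draws and all marked episodes that meet $\{1,\dots,T_0\}$. This can only make estimation easier. The likelihood ratio of $\theta$ against the null is
$$
\mathcal L_\theta=\prod_{\text{episodes}}\{1-h_\ell X'\theta\,\dot\phi(Y)\}.
$$
The expected number of revealed episodes of length $\ell$ is at most $2T_0\pi_\ell/\ell$, since $m_0\le a\le T_0$.

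Suppose that the alternatives $\theta$ and $\tilde\theta$ share $o$ groups. Under the turbulent law, $\mathbb E[(X'\theta)(X'\tilde\theta)]=o(A\epsilon/k)^2$. Also $\int\dot\phi\,dF_0=0$. The product formula for Poisson processes and (S10) therefore give
$$
\mathbb E_0\mathcal L_\theta\mathcal L_{\tilde\theta}\le e^{\nu o},\qquad
\nu:=\|\dot\phi\|_2^2\,\frac{T_0\pi^2A^2\epsilon^2}{2Wk^2}.
$$
Since $k\gtrsim s\pi A^2$, $\epsilon\le c_4sA\sqrt{uW}$ and $n\ge T_0^d$, we have $\nu\le Cc_4^2\log n$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\theta$ over all alternatives. For two independent uniform alternatives, $o$ is binomial with parameters $(k,1/J)$. Hence
$$
\mathbb E_0\bar{\mathcal L}^2\le\Big(1+\frac{e^\nu-1}J\Big)^k\le\exp\big\{2n^{-1/3}(n^{Cc_4^2}-1)\big\}\le2
$$
for $c_4$ small enough, uniformly in $n$. By the Cauchy–Schwarz inequality, the null and the mixture are within $1/2$ in total variation. The two error probabilities of any test thus sum to at least $1/2$.

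Under every alternative, $\theta_0(\tau)$ is at $\ell_1$ distance $\epsilon$ from its null value. Likewise, for $t>T_0$, $Q(\tau|X_t)$ equals $\tau+\epsilon$ instead of $\tau$. Consider the test that rejects when the estimator is at distance at least $\epsilon/2$ from the null value. Whenever this test errs, the estimation error is at least $\epsilon/2$. This proves both claims. $\square$

### A.3. Proof of Corollary 2

Here $a\asymp u^{-1/(1+\gamma)}\asymp\chi^{-1/\gamma}$. Put $m_*:=v_*^{-1/\gamma}$, so that $m_*\lesssim a$ by Lemma 1(iii). Using $v_*L^2\asymp1/s$, we obtain
$$
\underline V=1+L^2\sum_{m=1}^a(m^{-\gamma}\wedge v_*)\asymp
\begin{cases}
1+m_*/s,&\gamma>1,\\
L^2\log(1/u),&\gamma=1,\\
L^2a^{1-\gamma},&\gamma<1.
\end{cases}
$$
For $\gamma=1$ we used $a/m_*\asymp1/(sL^2\chi)\gtrsim\chi^{-d_0}$. In all cases, $\underline V\gtrsim m_*/s$.

The terms with $\beta_m\le v_*$ are the same in $V$ and $\underline V$. Hence, by Lemma 1(i),
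$$
V\lesssim\underline V+\Gamma,\qquad\Gamma:=\sum_{1\le m\le m_*}m^{-\gamma}H(m^{-\gamma})^2 .
$$

For $H(v)=v^{-1/q}$, we have $m_*\asymp s^{\gamma_*/\gamma}$ and $\Gamma=\sum_{m\le m_*}m^{-\gamma/\gamma_*}$. This sum is of order $1$ if $\gamma>\gamma_*$, of order $\log(2s)$ if $\gamma=\gamma_*$, and of order $m_*/s$ if $\gamma<\gamma_*$.

For the other two families, $\Gamma\lesssim1$ and $m_*/s\lesssim1$ when $\gamma>1$. When $\gamma\le1$, we have $\Gamma\le L^2\sum_{m\le m_*}m^{-\gamma}\lesssim\underline V$.

Thus $V\lesssim\underline V$ unless $\gamma=\gamma_*>1$, in which case $\underline V\asymp1$ and $V\lesssim\log(2s)$. Substituting these orders into Theorems 1 and 2 gives the stated rates. $\square$
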